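\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Duality for Convex Functions of Many Quadratics:\\ an Exact Minimax Formula and the Worst-Case Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

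\begin{abstract}
We study the minimization of a convex function of $m+1$ quadratic functions, nondecreasing in one of them. Latorre obtained strong duality for two quartic problems of this kind with $m=1$, and asked under which conditions it holds for larger $m$. We extend his result to every $m$ and to general convex outer functions: under mild assumptions, the optimal value does not change if one keeps only the multipliers whose Lagrangian Hessian has at most $m-1$ negative eigenvalues. The number $m-1$ is best possible.

Two sharp consequences follow. For Hessians with a positive definite admissible combination, we give a necessary and sufficient condition for strong duality to hold for all linear and constant terms. For problems on the unit ball with arbitrary Hessians, we compute the supremum of the duality gap over these terms exactly, from the first and the $m$-th eigenvalue of the Hessian pencil. The same formula gives the largest Hausdorff distance between a quadratic image of the ball and its convex hull. For normalized Gaussian Hessians of order $n$, this distance tends to zero if and only if $m=o(n)$.
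\end{abstract}

\section{Introduction}

This paper is concerned with the composite problem
\begin{equation}\label{eq:prim}
p=\inf_{x\in\real^n} f(x),\qquad f(x)=V(\Phi(x)),
\end{equation}
where, for some $m\ge1$:
\begin{itemize}
\item $\Phi=(q_0,\dots,q_m)$, with $q_i(x)=x^TA_ix+2b_i^Tx+c_i$ and $A_i$ symmetric;
\item $V:\real^{m+1}\to\real\cup\{+\infty\}$ is proper, convex, lower semicontinuous (lsc), and nondecreasing in its first variable $y_0$.
\end{itemize}
In the terminology of Latorre \cite{lat}, $f$ is an \emph{implicit convex function}. The monotonicity lets $q_0$ act as a term of the objective or as an inequality constraint. The two model cases are
\begin{gather}
\min_x\ q_0(x)+\sum_{i=1}^m q_i(x)^2, \tag{$P_{qp}$}\label{eq:qp}\\
\min_x\ \sum_{i=1}^m q_i(x)^2\quad\text{s.t.}\quad q_0(x)\le0. \tag{$P_{qq}$}\label{eq:qq}
\end{gather}
The main theorems of \cite{lat} assert strong duality for these two problems when $m=1$. Section 3.2 of that paper leaves open under which conditions, if any, it holds for \eqref{eq:qq} with general $m$.

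The dual problem uses only those multipliers $\sigma$ for which the Lagrangian $L(x,\sigma)=\ip{\sigma}{\Phi(x)}-V^*(\sigma)$ is convex in $x$, that is, for which $A(\sigma)=\sum_{i=0}^m\sigma_iA_i$ has no negative eigenvalue. We show that strong duality for $m=1$ is the first case of the identity
\begin{equation}\label{eq:main}
p=\inf_{x}\ \sup\{L(x,\sigma): A(\sigma)\text{ has at most $m-1$ negative eigenvalues}\}.
\end{equation}
Thus the whole duality gap is due to multipliers with between $1$ and $m-1$ negative eigenvalues. This is precise enough to determine the worst-case gap exactly.

The case $m=1$ is well understood through the S-lemma with equality \cite{xws} and the joint range of two quadratics. In particular, Nguyen, Sheu and Xia \cite{nsx} minimize a convex quadratic function of two quadratics by semidefinite programming. For more functions, strong duality is known under structural hypotheses. These include complex problems with two constraints \cite{be} and Hessians of the form $I_k\otimes\hat A_i$ with $k\ge m$ \cite{beck}. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wk1,wk2} relate exactness of the semidefinite relaxation to kernels of the matrices $A(\sigma)$, and characterize convex hull exactness of an instance under a facial assumption. Eigenvalue multiplicity also appears in the study of joint numerical ranges \cite{gjk}. Recent hidden convexity results include the sufficient conditions of \cite{cdl,huy} and a criterion for three homogeneous forms \cite{hn}. These works identify situations with no gap. Our formula for the gap applies to all Hessians.

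Multipliers with a bounded number of negative eigenvalues have a history of their own. Yuan \cite{yuan} and Peng and Yuan \cite{py} showed that one negative eigenvalue suffices at a regular global minimizer under two quadratic constraints. Arutyunov \cite{aru1,aru2} used such multipliers to describe when a quadratic form is positive, or nonnegative, on an intersection of quadratic cones. This is the closest precedent for \eqref{eq:main}, and we claim no novelty for that homogeneous conic case. The number of negative eigenvalues also underlies the topological theory of systems of quadrics \cite{al,bd}.

The contributions of the paper are:
\begin{itemize}
\item the identity \eqref{eq:main} for inhomogeneous $\Phi$ and general convex $V$ (Theorem \ref{th:main}), together with an extension of Yuan's bound to $m$ constraints (Corollary \ref{cor:kkt});
\item a necessary and sufficient condition on a definite family of Hessians for strong duality to hold for all $b_i,c_i$, which answers the question of \cite{lat} in this uniform sense (Theorems \ref{th:sd} and \ref{th:iff});
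\item the exact worst-case duality gap under a ball constraint (Theorem \ref{th:gap}), and its threshold behavior for random Hessians (Theorem \ref{th:rand}).
\end{itemize}

Section 2 sets up the dual problem and states the minimax formula. Its proofs are collected in Appendix \ref{ap}. Section 3 treats strong duality and the size of the gap, Section 4 considers random instances, and Section 5 concludes.

\medskip\noindent{\bf Notations.}
Vectors in $\real^{m+1}$ are indexed from $0$, and $e_0=(1,0,\dots,0)$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\ball$ for the closed unit ball of $\real^n$, and $\ri$ for the relative interior. The eigenvalues of a symmetric matrix $H$ are $\lambda_1(H)\le\dots\le\lambda_n(H)$, and its \emph{index} $\ind H$ is the number of negative ones. We put $Q(u)=(u^TA_iu)_{i=0}^m$, so that $\ip{\sigma}{Q(u)}=u^TA(\sigma)u$. The conjugate of $V$ is $V^*(\sigma)=\sup_y\{\ip{\sigma}{y}-V(y)\}$.

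\section{Problem Definition and the Minimax Formula}

We first recall the dual problem and place it in a chain of lower bounds. We then show that this chain reaches the primal value at index $m-1$, and relate this fact to constrained optimization.

\subsection{The Dual Problem and Multipliers of Bounded Index}

Let $D=\dom V^*$. The monotonicity of $V$ gives $\sigma_0\ge0$ for all $\sigma\in D$.

\begin{definition}
For $k\ge0$, with $\sup\emptyset=-\infty$, let
\[
D_k=\{\sigma\in D:\ind A(\sigma)\le k\},\qquad f_k(x)=\sup_{\sigma\in D_k}L(x,\sigma).
\]
The \emph{dual function} and the \emph{dual value} are $g(\sigma)=\inf_xL(x,\sigma)$ and $d=\sup_{\sigma\in D_0}g(\sigma)$.
\end{definition}

The convex set $D_0$ is the set $D^+$ of \cite{lat}, and $g=-\infty$ outside it. The function $f_0$ is convex, while $f_n=f$ because $V^{**}=V$. Hence
\[
d\le\inf f_0\le\inf f_1\le\dots\le\inf f_n=p.
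\]
We use the following hypotheses.

\begin{assumption}\label{as:1}
If $u^TA_1u=\dots=u^TA_mu=0$, then $u^TA_0u\ge0$.
\end{assumption}

\begin{assumption}\label{as:2}
There is $\sigma^\circ\in D$ with $A(\sigma^\circ)\succ0$.
\end{assumption}

Assumption \ref{as:1} holds whenever $A_0+\sum_{i\ge1}\alpha_iA_i\succeq0$ for some $\alpha$, which for $m=1$ is the assumption of \cite{lat}. It also follows from Assumption \ref{as:2}, since $\sigma_0^\circ\ge0$. The \emph{Slater condition} is that $\Phi(\hat x)\in\inte\dom V$ for some $\hat x$. It is automatic when $V$ is finite. The next statement is a standard minimax result.

\begin{proposition}\label{pr:mm}
Under Assumption \ref{as:2} or the Slater condition, $d=\inf f_0$. Under the Slater condition, $d$ is attained when it is finite.
\end{proposition}

Let $h(\sigma)=\sup\{\ip{\sigma}{y}:y\in\dom V\}$.

\begin{definition}
A point $x$ is \emph{regular} if $\ip{\sigma}{\Phi(x)}<h(\sigma)$ for every nonzero $\sigma\in\real^{m+1}$ with $\ind A(\sigma)\le m-1$.
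\end{definition}

Every $x$ with $\Phi(x)\in\inte\dom V$ is regular. Our main result is the following.

\begin{theorem}[Exactness at index $m-1$]\label{th:main}
Let Assumption \ref{as:1} hold. Then $f_{m-1}(x)\ge p$ at every regular point $x$. If in addition $V$ is finite or Assumption \ref{as:2} holds, then
\[
p=\inf_{x\in\real^n}\ \sup_{\sigma\in D_{m-1}}L(x,\sigma).
\]
\end{theorem}

For $m=1$ the right-hand side equals $d$ by Proposition \ref{pr:mm}, so the formula is strong duality.

\begin{example}
The index $m-1$ cannot be lowered. In \eqref{eq:qp} take $m\ge2$, $n=m-1$, $q_0=0$, $q_i=2x_i$ for $1\le i<m$, and $q_m=\|x\|^2-1$. Then $f=(\|x\|^2+1)^2$ and $p=1$. Since $A(\sigma)=\sigma_mI$, the set $D_{m-2}$ is cut out by $\sigma_m\ge0$, and $f_{m-2}(0)=0$.
\end{example}

\begin{example}
Assumption \ref{as:1} cannot be dropped. In \eqref{eq:qp} take $n=m$, $q_0=-\|x\|^2$ and $q_i=2x_i$. Then $p=0$, while $D_{m-1}$ is empty.
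\end{example}

\subsection{Relations with the S-Lemma and with Constrained Optimization}

Theorem \ref{th:main} is derived from a property of the set
\[
E=\Phi(\real^n)+\real_+e_0 .
\]
This set need not be convex, so a single hyperplane may fail to separate it from a disjoint convex set. However, each of its points can be separated by a hyperplane of small index.

\begin{theorem}\label{th:sep}
Let Assumption \ref{as:1} hold, and let $C\subset\real^{m+1}$ be a nonempty convex set disjoint from $E$. For every $\bar x\in\real^n$ there is $\sigma\ne0$ such that
\[
\sigma_0\ge0,\qquad\ind A(\sigma)\le m-1,\qquad\ip{\sigma}{\Phi(\bar x)}\ge\ip{\sigma}{v}\quad\forall v\in C.
\]
\end{theorem}

Second-order conditions at a boundary point of $E$ give only the bound $m$. The last unit comes from a global argument: on an $m$-dimensional subspace where $A(\sigma)$ is negative definite, a parity argument produces a second point with the same values of $q_1,\dots,q_m$ and a smaller value of $q_0$. The same argument extends the bound of \cite{yuan,py} to any number of constraints.

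\begin{corollary}\label{cor:kkt}
Let Assumption \ref{as:1} hold. Let $\bar x$ be a global minimizer of $q_0$ subject to $m$ constraints, the $i$-th being $q_i\le0$ or $q_i=0$. Suppose that the active gradients at $\bar x$ are linearly independent, and let $\sigma_1,\dots,\sigma_m$ be the KKT multipliers. Then $A_0+\sum_{i=1}^m\sigma_iA_i$ has at most $m-1$ negative eigenvalues.
\end{corollary}

\section{Strong Duality Results and the Size of the Gap}

We now compare $f_{m-1}$ with $f_0$. This gives upper bounds on $p-d$. The matching lower bounds come from instances with large linear terms, whose limit is described by the next lemma. Recall that a proper convex function has a subgradient at every relative interior point of its domain \cite[Theorem 23.4]{rock}.

\begin{lemma}\label{le:lim}
Let $W$ be proper, convex and lsc on $\real^r$, and suppose that $\dom W^*$ spans $\real^r$. Let $\sigma\in\ri\dom W^*$ and $y\in\partial W^*(\sigma)$. Let $R:\real^n\to\real^r$ be continuous and $B:\real^n\to\sigma^\perp$ be linear. Suppose that $t_j\to+\infty$, $x_j\to x$, and
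\[
W(y+R(x_j)+t_jBx_j)\le M<\infty\quad\forall j .
\]
Then $Bx=0$ and $M\ge W(y)+\ip{\sigma}{R(x)}$.
\end{lemma}

\begin{proof}
For $\tau\in\dom W^*$, Fenchel's inequality gives $\ip{\tau}{y+R(x_j)+t_jBx_j}\le M+W^*(\tau)$. Dividing by $t_j$ and passing to the limit yields $\ip{\tau}{Bx}\le0$. Equality holds at the relative interior point $\sigma$, hence on all of $\dom W^*$. Therefore $Bx=0$. Next, $\sigma\in\partial W(y)$, so $M\ge W(y)+\ip{\sigma}{R(x_j)}$, and we let $j\to\infty$.
\end{proof}

The spanning condition says that $W$ is not invariant under translation along a line. It only excludes a redundant variable.

\subsection{Strong Duality and Quartic Polynomial Minimization}

\begin{theorem}\label{th:sd}
Suppose that $D_{m-1}=D_0$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:2}, $p=d$, and $p$ is attained when it is finite.
\item[(b)] Under Assumption \ref{as:1} and the Slater condition, $p=d$, and $d$ is attained when it is finite.
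\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem \ref{th:main} and Proposition \ref{pr:mm} give $p=\inf f_0=d$. The function $f$ is lsc and lies above the coercive function $L(\cdot,\sigma^\circ)$, which gives attainment.

(b) By Proposition \ref{pr:mm} it suffices to prove $p\le\inf f_0$. The Slater point $\hat x$ is regular, so if $D_0=\emptyset$ then $p\le f_{m-1}(\hat x)=-\infty$. Otherwise fix $\tau\in D_0$ and a point $x$ with $f_0(x)<\infty$. We claim that $x_t=(1-t)x+t\hat x$ is regular for $0<t\le1$.

Let $\sigma\ne0$ satisfy $\ind A(\sigma)\le m-1$ and $h(\sigma)<\infty$. For $s\ge0$,
\[
V^*(\tau+s\sigma)\le V^*(\tau)+s\,h(\sigma),\qquad A(\tau+s\sigma)\succeq sA(\sigma).
\]
Thus $\tau+s\sigma\in D_{m-1}=D_0$, and
\[
f_0(x)\ge L(x,\tau)+s\big(\ip{\sigma}{\Phi(x)}-h(\sigma)\big).
\]
Letting $s\to\infty$ in these two statements gives $A(\sigma)\succeq0$ and $\ip{\sigma}{\Phi(x)}\le h(\sigma)$. The function $\ip{\sigma}{\Phi(\cdot)}$ is therefore convex. It is smaller than $h(\sigma)$ at $\hat x$, hence also at $x_t$. This proves the claim.

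Theorem \ref{th:main} now gives $p\le f_0(x_t)\le(1-t)f_0(x)+tf(\hat x)$, and we let $t\to0$.
\end{proof}

The condition $D_{m-1}=D_0$ involves only the Hessians and the set $D$. In the definite case it is the weakest condition on the Hessians that guarantees strong duality.

\begin{theorem}\label{th:iff}
Fix $V$ and $A_0,\dots,A_m$. Let Assumption \ref{as:2} hold, and let $D$ span $\real^{m+1}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p=d$ for every choice of $b_0,\dots,b_m$ and $c_0,\dots,c_m$;
\item[(ii)] $D_{m-1}=D_0$;
\item[(iii)] whenever $\sigma\in\ri D$ and $A(\sigma)$ is positive semidefinite and singular, $\dim\ker A(\sigma)\ge m$.
\end{enumerate}
If they fail, there are instances with $d$ finite and $p-d$ larger than any given number.
\end{theorem}

\begin{proof}
By continuity we may take $\sigma^\circ\in\ri D$. Theorem \ref{th:sd} shows that (ii) implies (i).

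Suppose that (ii) fails, and let $\sigma\in D_{m-1}\setminus D_0$. Moving $\sigma$ slightly toward $\sigma^\circ$ does not increase the index and keeps it positive, so we may assume $\sigma\in\ri D$. Let $N$ be the span of the eigenvectors of $A(\sigma)$ with negative eigenvalues. Since $\dim N\le m-1$, there is a linear map $B:\real^n\to\{\sigma,\sigma^\circ\}^\perp$ with kernel $N^\perp$. Choose $y\in\partial V^*(\sigma)$ and $u\in N\setminus\{0\}$, and consider
\begin{equation}\label{eq:inst}
\Phi_t(x)=y+Q(x)-Q(u)+tBx,
\end{equation}
with primal and dual values $p_t$ and $d_t$. The midpoint of $\Phi_t(u)$ and $\Phi_t(-u)$ is $y$. Hence $g(\tau)\le\ip{\tau}{y}-V^*(\tau)\le V(y)$ for all $\tau$, and
\[
-\infty<g(\sigma^\circ)\le d_t\le V(y).
\]
Suppose that $t_j\to\infty$ and $V(\Phi_{t_j}(x_j))\le M$. The coercive minorant $L(\cdot,\sigma^\circ)$ does not depend on $t$, so a subsequence of $(x_j)$ converges to some $x$. Lemma \ref{le:lim} gives $x\in N^\perp$ and
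\[
M\ge V(y)+x^TA(\sigma)x-u^TA(\sigma)u\ge V(y)-u^TA(\sigma)u .
\]
Therefore $\liminf_{t\to\infty}(p_t-d_t)\ge-u^TA(\sigma)u>0$. So (i) fails, and scaling $u$ proves the last assertion.

Suppose that (iii) fails at $\sigma$, with $1\le k=\dim\ker A(\sigma)\le m-1$. For small $\epsilon>0$ the point $(1+\epsilon)\sigma-\epsilon\sigma^\circ$ lies in $D$. Its matrix is negative definite on $\ker A(\sigma)$ and has $n-k$ positive eigenvalues. Its index is thus $k$, and (ii) fails.

Finally, let (iii) hold and let $\sigma\in D\setminus D_0$. For some $t\in(0,1)$ the point $\tau=(1-t)\sigma^\circ+t\sigma\in\ri D$ has $\lambda_1(A(\tau))=0$. On $\ker A(\tau)$ the quadratic form of $tA(\sigma)$ equals that of $-(1-t)A(\sigma^\circ)$, which is negative definite. Hence $\ind A(\sigma)\ge m$, and (ii) holds.
\end{proof}

For the quartic problems, $V^*(\sigma)=\frac14\sum_{i\ge1}\sigma_i^2$ on $D$, where $D=\{1\}\times\real^m$ for \eqref{eq:qp} and $D=\real_+\times\real^m$ for \eqref{eq:qq}. Both sets span $\real^{m+1}$. As in \cite{lat}, the dual is the convex problem
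\[
\max_{\sigma\in D,\ \gamma}\ \gamma-\frac14\sum_{i=1}^m\sigma_i^2
\quad\text{s.t.}\quad
\begin{bmatrix}A(\sigma)&\sum_{i=0}^m\sigma_ib_i\\[2pt] \sum_{i=0}^m\sigma_ib_i^T&\sum_{i=0}^m\sigma_ic_i-\gamma\end{bmatrix}\succeq0 .
\]
Theorem \ref{th:iff} therefore describes all definite families of Hessians for which this dual is always exact.

\begin{remark}
For \eqref{eq:qq}, Theorem \ref{th:iff} remains true if (i) is required only of strictly feasible instances. Indeed, subtract $\theta e_0$ from \eqref{eq:inst}, with $\theta>0$ small. Since $y_0\le0$, one of the points $\pm u$ becomes strictly feasible. The bound $d_t\le V(y)$ persists, and the lower bound on the gap decreases only by $\theta\sigma_0$.
\end{remark}

\begin{remark}
For $m=1$ the hypothesis $D_{m-1}=D_0$ is void, and Theorem \ref{th:sd}(b) gives the equality of optimal values for both problems of \cite{lat} under Assumption \ref{as:1} and the Slater condition. The primal attainment also asserted there needs more than a semidefinite combination, as $x_1^2+(x_1x_2-1)^2$ shows.
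\end{remark}

\begin{example}
If $A_i=I_k\otimes\hat A_i$ with $k\ge m$, every index is a multiple of $k$, so $D_{m-1}=D_0$. The same holds for real representations of complex Hermitian forms when $m=2$. These are the settings of \cite{beck,be}. Equal blocks are not needed: it suffices that $A(\sigma)$ be a direct sum of $m$ pencils, of any sizes, that are positive semidefinite on the same subset of $D$.
\end{example}

\subsection{Ball-Constrained Minimization}

We now allow arbitrary $A_1,\dots,A_m$. Let $\Psi=(q_1,\dots,q_m)$, let $W$ be any proper convex lsc function on $\real^m$, and consider
\begin{equation}\tag{$P_{b}$}\label{eq:pb}
\min_x\ W(\Psi(x))\quad\text{s.t.}\quad\|x\|^2\le1 .
\end{equation}
This is \eqref{eq:prim} with $q_0=\|x\|^2-1$, where $V(y)=W(y_1,\dots,y_m)$ if $y_0\le0$ and $V(y)=+\infty$ otherwise. An ellipsoidal constraint reduces to this one by an affine change of variables. For $\tau\in\real^m$ define
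\[
H(\tau)=\sum_{i=1}^m\tau_iA_i,\qquad\nu_k(\tau)=\max\{0,-\lambda_k(H(\tau))\},
\]
with $\nu_k=0$ for $k>n$.

\begin{theorem}[Worst-case duality gap]\label{th:gap}
Fix $W$ and $A_1,\dots,A_m$, and let
\[
\Delta=\sup_{\tau\in\dom W^*}\big(\nu_1(\tau)-\nu_m(\tau)\big).
\]
Every instance of \eqref{eq:pb} satisfies $d\le p\le d+\Delta$. If $\dom W^*$ spans $\real^m$, then
\[
\sup\,(p-d)=\Delta,
\]
where the supremum is over all $b_1,\dots,b_m$ and $c_1,\dots,c_m$ for which $d<\infty$.
\end{theorem}

\begin{proof}
Here $D=\real_+\times\dom W^*$ and $A(\sigma_0,\tau)=\sigma_0I+H(\tau)$, so Assumption \ref{as:2} holds. A point $(\sigma_0,\tau)\in D$ lies in $D_{k-1}$ exactly when $\sigma_0\ge\nu_k(\tau)$. Maximizing over $\sigma_0$ shows that $f_{k-1}=+\infty$ outside $\ball$, and that on $\ball$
\[
f_{k-1}(x)=\sup_{\tau\in\dom W^*}\big\{\ip{\tau}{\Psi(x)}-W^*(\tau)-\nu_k(\tau)(1-\|x\|^2)\big\}.
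\]
Hence $f_{m-1}\le f_0+\Delta$. Theorem \ref{th:main} and Proposition \ref{pr:mm} give $p\le d+\Delta$.

For the lower bound, let $\tau\in\ri\dom W^*$ satisfy $\nu_1(\tau)>\nu_m(\tau)$, and let $y\in\partial W^*(\tau)$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H(\tau)$, in increasing order of eigenvalue, and let $N$ be the span of the first $\min\{m-1,n\}$ of them. Choose a linear map $B:\real^n\to\tau^\perp$ with kernel $N^\perp$, and set
\begin{equation}\label{eq:inst2}
\Psi_t(x)=y+R(x)+tBx,\qquad R(x)=\big(x^TA_ix-u_1^TA_iu_1\big)_{i=1}^m .
\end{equation}
Averaging the Lagrangian over the unit vectors $\pm u_1$ gives $d_t\le W(y)$. Suppose that $t_j\to\infty$, $x_j\in\ball$ and $W(\Psi_{t_j}(x_j))\le M$. By Lemma \ref{le:lim}, any cluster point $x$ of $(x_j)$ lies in $N^\perp\cap\ball$, and
\[
M\ge W(y)+x^TH(\tau)x+\nu_1(\tau)\ge W(y)+\nu_1(\tau)-\nu_m(\tau).
\]
Thus $\liminf_{t\to\infty}(p_t-d_t)\ge\nu_1(\tau)-\nu_m(\tau)$. The functions $\nu_k$ are continuous and $\ri\dom W^*$ is dense in $\dom W^*$, so the result follows.
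\end{proof}

Convexifying the Lagrangian by a multiple of $\|x\|^2-1$ gives only the elementary bound $\sup\nu_1$. Theorem \ref{th:gap} shows that the negative curvature shared by $m$ directions costs nothing, and that all of the remainder can be lost. For sums of squares the relevant quantity is
\[
\delta=\max_{\|\tau\|=1}\big(\nu_1(\tau)-\nu_m(\tau)\big).
\]

\begin{corollary}\label{cor:haus}
Fix $A_1,\dots,A_m$, and take suprema over all $b_i,c_i$ with $1\le i\le m$.
\begin{enumerate}
\item[(a)] For \eqref{eq:qq} with $q_0=\|x\|^2-1$, we have $\sup(\sqrt p-\sqrt d\,)=\delta$.
\item[(b)] The supremum of the Hausdorff distance between $\Psi(\ball)$ and $\conv\Psi(\ball)$ is $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:gap} to $W=\|\cdot\|$. Its conjugate is the indicator of the unit ball, so $\Delta=\delta$ by homogeneity. Denote the two optimal values by $p'$ and $d'$. The function
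\[
s(\tau)=\sup_{\sigma_0\ge0}\inf_x\{\ip{\tau}{\Psi(x)}+\sigma_0(\|x\|^2-1)\}
\]
is positively homogeneous, and $s(0)=0$. With $s_*=\sup_{\|\tau\|=1}s(\tau)$ we have $d'=\max\{0,s_*\}$ and $d=\sup_{r\ge0}(rs_*-r^2/4)=(d')^2$. Since $p=(p')^2$, this proves (a).

If $z\in\conv\Psi(\ball)$, the instance $\Psi-z$ has $s\le0$ and so $d'=0$. Therefore $\dist(z,\Psi(\ball))=p'\le\delta$. Conversely, in \eqref{eq:inst2} we have $\|\tau\|<1$ and hence $y=0$. This point lies in $\conv\Psi_t(\ball)$, and its distance from $\Psi_t(\ball)$ has lower limit at least $\nu_1(\tau)-\nu_m(\tau)$. This proves (b).
\end{proof}

\section{Randomly Generated Instances}

The experiments in \cite{lat} use random data with $m=1$. For larger $m$, the formula for $\delta$ lets us analyze random Hessians, even when the linear and constant terms are chosen afterwards by an adversary. Let $A_i=(G_i+G_i^T)/\sqrt{2n}$ for $1\le i\le m$, where all entries of the $n\times n$ matrices $G_i$ are independent standard Gaussian variables.

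We use two standard facts \cite{agz}. First, in probability, the spectral distribution of $A_1$ tends to the semicircle law on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$. Second, each $\lambda_k(A_1)$ is a $\sqrt{2/n}$-Lipschitz function of $G_1$. By Gaussian concentration, it differs from its median by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/4}$.

\begin{theorem}\label{th:rand}
Let $m=m(n)$ and $n\to\infty$. Then $\delta\to0$ in probability if and only if $m/n\to0$.
\end{theorem}

\begin{proof}
Let $m/n\to0$ and $0<\epsilon\le1/2$. The medians of $\lambda_1(A_1)$ and $\lambda_m(A_1)$ tend to $-2$, and that of $\lambda_n(A_1)$ tends to $2$. For a unit vector $\tau$, the matrix $H(\tau)$ has the law of $A_1$. Take an $\epsilon$-net of the unit sphere of $\real^m$ with at most $(3/\epsilon)^m=e^{o(n)}$ points. By a union bound, with probability tending to one these three eigenvalues of $H(\tau)$ are within $2\epsilon$ of their limits at every point of the net.

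On this event $K=\max_{\|\tau\|=1}\|H(\tau)\|$ satisfies $K\le3+\epsilon K$, so $K\le6$. Each $\nu_k$ is $K$-Lipschitz, and therefore $\delta\le4\epsilon+2K\epsilon\le16\epsilon$.

Conversely, let $m\ge\alpha n$ along a subsequence, with $\alpha>0$, and take $H(\tau)=A_1$. Then $\nu_1(\tau)\to2$. By the semicircle law there is $\beta<2$ such that $\nu_m(\tau)\le\beta$ with probability tending to one. So $\delta$ does not tend to zero.
\end{proof}

Thus, for $o(n)$ random quadratics on the ball, the convex dual determines $\min_{\ball}\|\Psi\|$ up to a vanishing additive error, uniformly in all $b_i$ and $c_i$. The elementary bound $\max_{\|\tau\|=1}\nu_1(\tau)$ stays above $2-o(1)$.

\section{Conclusions}

Strong duality for one squared quadratic is the case $m=1$ of an exact formula, valid for any number of quadratics, that uses the multipliers of index at most $m-1$. The formula identifies the definite families of Hessians for which the convex dual is always exact. Under a ball constraint it gives the worst-case gap for every family.

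These last two results are uniform in the linear and constant terms, and a particular instance may have a smaller gap or none. Also, $f_{m-1}$ is in general non-convex for $m\ge2$, so the formula does not by itself give an efficient algorithm. Using it to strengthen the convex dual is a natural next step.

\appendix
\section{Technical Proofs}\label{ap}

We use the following theorem of the alternative \cite[Theorem 21.1]{rock}.

\begin{proposition}\label{pr:alt}
Let $\varphi_1,\dots,\varphi_r$ be finite convex functions on a nonempty convex set $X$, and suppose that no point of $X$ makes all of them negative. Then some convex combination of them is nonnegative on $X$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:mm}]
If $D_0$ is empty, both sides are $-\infty$. Otherwise we use the following classical argument. Let $K$ be a finite convex--concave function on a product $X\times Y$ of nonempty convex sets. Suppose that the sublevel sets of $K(\cdot,y)$ are closed in the ambient space for all $y$, and bounded for some $y$. If $\gamma<\inf_X\sup_YK$, then by compactness finitely many sets $\{K(\cdot,y_j)\le\gamma\}$ have empty intersection. Proposition \ref{pr:alt} and concavity give a convex combination $y$ of the $y_j$ with $K(\cdot,y)\ge\gamma$. Hence $\inf_X\sup_YK=\sup_Y\inf_XK$. By compactness, the outer infimum is attained when it is finite.

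Under Assumption \ref{as:2}, apply this to $L$ on $\real^n\times D_0$. Under the Slater condition, apply it to $-L$ on $D_0\times\real^n$. In this case the sublevel sets are closed because $V^*$ is lsc. Moreover $V\le M$ on a closed ball of some radius $\rho>0$ around $\Phi(\hat x)$, so $L(\hat x,\sigma)\le M-\rho\|\sigma\|$, which gives boundedness.
\end{proof}

The next lemma is due to Kaplan and Yorke \cite{ky}. We include a short proof.

\begin{lemma}\label{le:ky}
If the components of $P:\real^m\to\real^m$ are quadratic forms, there is $u\ne0$ with $P(u)=0$ or $P(u)=-u$.
\end{lemma}

\begin{proof}
The case $m=1$ is immediate. Let $m\ge2$, and suppose that $P$ has no nontrivial zero. Then $P/\|P\|$ is a smooth even self-map of the unit sphere. A regular value has an even number of preimages, so its degree modulo $2$ is zero. A self-map without fixed points is homotopic to the antipodal map, whose degree is odd. Hence $P(v)=\theta v$ for some unit vector $v$ and some $\theta>0$. Take $u=-v/\theta$.
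\end{proof}

\begin{lemma}\label{le:jump}
Let Assumption \ref{as:1} hold, let $x\in\real^n$, and put $Ju=(\nabla q_i(x)^Tu)_{i=1}^m$. Suppose that
\begin{equation}\label{eq:so}
\sigma_0\ge0,\qquad\sum_{i=0}^m\sigma_i\nabla q_i(x)=0,\qquad u^TA(\sigma)u\ge0\quad\forall u\in\ker J .
\end{equation}
If $\ind A(\sigma)\ge m$, then $\sigma_0>0$, and there is $x'$ with $q_0(x')<q_0(x)$ and $q_i(x')=q_i(x)$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
Let $N$ be an $m$-dimensional subspace on which $A(\sigma)$ is negative definite. By \eqref{eq:so}, the restriction $J_N:N\to\real^m$ is injective, hence invertible. Put $\tilde Q(u)=(u^TA_iu)_{i=1}^m$. Lemma \ref{le:ky}, applied to $J_N^{-1}\tilde Q$ on $N$, gives $u\in N\setminus\{0\}$ with $\tilde Q(u)=0$ or $\tilde Q(u)+Ju=0$.

In the first case Assumption \ref{as:1} gives $u^TA(\sigma)u=\sigma_0u^TA_0u\ge0$, which is impossible. So the second case holds, and $x'=x+u$ satisfies $q_i(x')=q_i(x)$ for $i\ge1$. By stationarity,
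\[
\sigma_0\big(q_0(x')-q_0(x)\big)=\ip{\sigma}{\Phi(x')-\Phi(x)}=u^TA(\sigma)u<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kkt}]
The first- and second-order necessary conditions give \eqref{eq:so} at $\bar x$ with $\sigma_0=1$. If the index were at least $m$, Lemma \ref{le:jump} would give a feasible point with a smaller objective value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sep}]
In Steps 1--3 we assume that $C$ is compact and that Assumption \ref{as:1} holds strictly, that is, with $u^TA_0u>0$ for $u\ne0$.

\emph{Step 1: $E$ is closed.} Let $\Phi(x_j)+s_je_0$ converge, with $s_j\ge0$. If $\|x_j\|\to\infty$ along a subsequence, a cluster point $u$ of $x_j/\|x_j\|$ satisfies $u^TA_iu=0$ for $i\ge1$ and $u^TA_0u\le0$. This is excluded. So $(x_j,s_j)$ is bounded, and the limit lies in $E$.

\emph{Step 2: normals at nearest points.} Let $y=\Phi(x)+se_0$, with $s\ge0$, be a point of $E$ nearest to some $z\notin E$. Put $\sigma=y-z$. We claim that $\sigma_0\ge0$ and $\ind A(\sigma)\le m-1$. We have
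\begin{equation}\label{eq:prox}
2\ip{\sigma}{w}+\|w\|^2\ge0\quad\text{whenever }y+w\in E .
\end{equation}
Taking $w=te_0$ with $t\downarrow0$ gives $\sigma_0\ge0$. Taking $w=\Phi(x+tu)-\Phi(x)$ with $t\to0$ and $u$ arbitrary gives $\sum_i\sigma_i\nabla q_i(x)=0$.

Now let $u\in\ker J$, with its sign chosen so that $\nabla q_0(x)^Tu\le0$. For $t>0$,
\[
y+t^2Q(u)=\Phi(x+tu)+\big(s-t\nabla q_0(x)^Tu\big)e_0\in E .
\]
So \eqref{eq:prox} gives $u^TA(\sigma)u\ge0$, and \eqref{eq:so} holds. If $\ind A(\sigma)\ge m$, Lemma \ref{le:jump} shows that $\sigma_0>0$ and that $y-te_0\in E$ for small $t>0$. This contradicts \eqref{eq:prox}, and the claim follows.

\emph{Step 3: moving $C$ toward $\bar y=\Phi(\bar x)$.} This step is in the spirit of the mean value inequalities of \cite{cl}. Let $C_t=(1-t)C+t\bar y$ and $\phi(t)=\dist(C_t,E)$. The function $\phi$ is continuous, with $\phi(0)>0$ and $\phi(1)=0$. Let $t^*\in(0,1)$ be the first point at which $\phi=\phi(0)/2$. Choose $y\in E$ and $z=(1-t^*)v^*+t^*\bar y$, with $v^*\in C$, realizing this distance. By Step 2, the nonzero vector $\sigma=y-z$ satisfies $\sigma_0\ge0$ and $\ind A(\sigma)\le m-1$.

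Since $z$ is the projection of $y$ onto $C_{t^*}$, we have $\ip{\sigma}{v}\le\ip{\sigma}{v^*}$ for all $v\in C$. The function $\psi(t)=\|y-(1-t)v^*-t\bar y\|^2$ satisfies $\psi(t)\ge\phi(t)^2>\psi(t^*)$ for $0\le t<t^*$. Hence
\[
0\ge\psi'(t^*)=-2\ip{\sigma}{\bar y-v^*},
\]
and so $\ip{\sigma}{\bar y}\ge\ip{\sigma}{v}$ for all $v\in C$.

\emph{Step 4: the general case.} Let $v_1,v_2,\dots$ be a dense sequence in $C$. Replace $C$ by $\conv\{v_1,\dots,v_j\}$ and $q_0$ by $q_0+\|x-\bar x\|^2/j$. This shrinks $E$, leaves $\bar y$ unchanged, and makes Assumption \ref{as:1} strict. We obtain unit vectors $\sigma^j$ with
\[
\sigma^j_0\ge0,\qquad\ind\big(A(\sigma^j)+\sigma_0^jI/j\big)\le m-1,\qquad\ip{\sigma^j}{\bar y-v_l}\ge0\quad(l\le j).
\]
The matrices of index at most $m-1$ form a closed set, so any cluster point of $(\sigma^j)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
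Let $x$ be regular and put $\bar y=\Phi(x)$. We show that $f_{m-1}(x)\ge\gamma$ for every real $\gamma\le p$. By the monotonicity of $V$, the convex set $C=\{y:V(y)<\gamma\}$ is disjoint from $E$. If $C$ is empty, then $L(x,0)=\inf V\ge\gamma$ and $0\in D_{m-1}$, so we are done.

Otherwise let $\sigma$ be given by Theorem \ref{th:sep} at the point $x$. No $y\in\dom V$ satisfies both $V(y)-\gamma<0$ and $\ip{\sigma}{\bar y-y}<0$. By Proposition \ref{pr:alt}, there is $\alpha\in[0,1]$ with
\[
\alpha\big(V(y)-\gamma\big)+(1-\alpha)\ip{\sigma}{\bar y-y}\ge0\quad\forall y\in\dom V .
\]
Regularity of $x$ excludes $\alpha=0$. For $\sigma'=(1-\alpha)\sigma/\alpha$ we get
\[
L(x,\sigma')=\inf_y\{V(y)+\ip{\sigma'}{\bar y-y}\}\ge\gamma .
\]
In particular $\sigma'\in D$, and so $\sigma'\in D_{m-1}$. This proves the first assertion.

If $V$ is finite, every point is regular. Together with $f_{m-1}\le f$, this gives $p=\inf f_{m-1}$.

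Finally, let Assumption \ref{as:2} hold. For integers $j\ge\|\sigma^\circ\|$ define
\[
V_j(y)=\sup_{\|\sigma\|\le j}\{\ip{\sigma}{y}-V^*(\sigma)\}.
\]
These functions are finite, convex and nondecreasing in $y_0$, and they increase to $V$. The conjugate $V_j^*$ equals $V^*$ for $\|\sigma\|\le j$ and $+\infty$ elsewhere. The finite case therefore gives $\inf V_j\circ\Phi\le\inf f_{m-1}$. Let $\gamma>\inf f_{m-1}$ be real. The sets $\{V_j\circ\Phi\le\gamma\}$ are nonempty and nested, and they are compact because $V_j\circ\Phi\ge L(\cdot,\sigma^\circ)$. A common point $x$ satisfies $f(x)\le\gamma$. Hence $p\le\inf f_{m-1}$, which completes the proof.
\end{proof}

\end{document}
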